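# Network-Independent Conditions for Global Stability of SIS Epidemics under Logit Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mean-field susceptible-infected-susceptible (SIS) epidemic on a strongly connected network with a common recovery rate, coupled to a social distancing game played by logit learners. In a well-mixed population, low rationality is known to restore local stability. We prove global stability under conditions that do not involve the network, its size or its reproduction number. First, if the overall prevalence is observed without delay and infection makes distancing more attractive, then sufficiently low rationality gives global stability on every directed network. In the limit of slow learning, our bound on rationality is optimal up to a factor of 8. Second, we allow reporting delays and any game with a unique, nondegenerate logit equilibrium at each prevalence. Global stability on all reciprocal (undirected) networks for all delays is then equivalent to stability of the well-mixed endemic equilibria for all transmission rates and delays, and to one explicit inequality. This equivalence fails without reciprocity. Third, suppose that groups on a reciprocal network have bounded payoffs and act on local information, and that no group receives more than $\Lambda$ times its population share of attention. Then the largest rationality that guarantees global stability for all delays is of order $\Lambda^{-1/3}$.

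## I. Introduction

People keep their distance when an infection is widespread and relax when it recedes. This closes a feedback loop around the epidemic, and a basic question is whether the loop settles down. The answer depends on how people learn. Paarporn and Eksin [1] coupled an SIS epidemic to a feedback-evolving game [2] and found oscillations under imitation. Logit learning can remove undesirable outcomes from such games [3]. Maitra, Paarporn and Eksin [4] showed that low rationality can locally stabilize SIS equilibria that are unstable at high rationality. Their model is well mixed, and hence planar, and they list networks as an open direction.

Without behavior, the networked SIS model converges globally [5]. This remains true under decentralized feedback that preserves monotonicity [6]. Much less is known when individuals react to infections elsewhere, which destroys monotonicity. For a discrete-time awareness model, [7] proves that an endemic state exists and observes its stability in simulations. For a degree-based model with instantaneous feedback, [8] proves global stability under restrictions on the parameters. Game-theoretic learning on networks is modeled in [9], [10], and the analysis in [10] proceeds through a planar reduction. Local bifurcations of a network model with risk aversion are studied in [11].

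We therefore ask: *does bounded rationality stabilize an epidemic on a network, at a level of rationality that does not depend on the network?* Uniformity matters because contact networks are large and mostly unobserved. It does not follow by perturbing the uncoupled model, since the sensitivity of prevalence to behavior is unbounded over networks (Example 1). We give three answers.

1. **Directed networks (Theorem 2).** Suppose prevalence is public and undelayed, and distancing increases with it. One inequality on the game and the learning speed then gives global stability on every network. It holds at low rationality. The proof turns the coupled system into a consensus protocol.
2. **Reciprocal networks (Theorem 3).** Suppose prevalence is public and the logit equilibrium is unique and nondegenerate. We find the exact condition for global stability on all reciprocal networks and for all delays. The well-mixed population is the worst case. The reason is a sharp inequality for the endemic state (Theorem 1).
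3. **Local information (Theorem 4).** On reciprocal networks with delays, each group may have its own strategy, bounded payoffs and sources of information. The safe level of rationality scales as the inverse cube root of the concentration of attention.

Several of our tools are standard. Lemma 2 is a small-gain argument in the manner of [12], [13]. The max-minus-min Lyapunov function comes from consensus theory [14], and the auxiliary variable in Theorem 2 follows the idea that overdamped second-order systems preserve an order [15]. The Laplacian structure of the endemic equations appears in [16]. The closest analogue of Theorem 1 that we know is in [17], where the initial growth of the giant component of an inhomogeneous random graph is bounded by that of the homogeneous graph. To our knowledge, the consensus form of the coupled epidemic and the inequality in Theorem 1 are new.

Section II sets up the model. Section III studies its equilibria and gives two stability tests. Section IV contains the main stability results. Section V shows their limits and compares logit learning with imitation, and Section VI concludes.

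## II. Coupled Epidemic and Behavioral Dynamics on a Network

The population consists of $n$ groups with shares $m_i>0$ that sum to one. Let $I_i$ be the infected fraction of group $i$, let $S_i=1-I_i$, and let $p=\sum_i m_iI_i$ be the *prevalence*. A *network* is a pair $(m,B)$, where $B=(\beta_{ij})$ is a nonzero, nonnegative, irreducible matrix of transmission rates. It is *reciprocal* if
$$m_i\beta_{ij}=m_j\beta_{ji}\quad\text{for all } i,j .$$
Every connected undirected weighted graph with equal shares is reciprocal.

Individuals either cooperate, by distancing, or defect. We write $y$ for the defecting fraction, which is $1-x$ in [4]. The infection evolves as
$$\dot I_i=y\,S_i\,(BI)_i-\gamma I_i, \tag{1}$$
where $\gamma>0$. The basic reproduction number is $\mathcal R_0=\rho(B)/\gamma$, with $\rho$ the spectral radius.

We use the game of [4], in which the payoff advantage of defection is
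$$\Delta(y,p)=(1-p)\big[(1-y)\delta_{TR1}+y\delta_{PS1}\big]+p\big[(1-y)\delta_{TR0}+y\delta_{PS0}\big]. \tag{2}$$
Here $\delta_{TR1},\delta_{PS1}>0$, and the other two constants are arbitrary. Let $L(u)=1/(1+e^{-u})$. Logit learning with rationality $\sigma\ge0$, revision rate $\kappa>0$ and reporting delay $\tau\ge0$ is
$$\dot y=\kappa\big[g(y,p(t-\tau))-y\big],\qquad g(y,p):=L(\sigma\Delta(y,p)). \tag{3}$$
We call the case $n=1$ *well mixed*. With $\kappa=1$ and $\tau=0$ it is the model of [4].

Initial histories are continuous and take values in the unit cube. The cube is positively invariant, because the vector field never points outward. If $I(0)\ne0$, then irreducibility gives $I(t)\in(0,1)^n$ for all $t>0$.

## III. Stationary Logit Equilibria and Their Sensitivity

### A. SLE Definition and the Response Curve

**Definition 1.** A *stationary logit equilibrium* (SLE) is a constant solution of the coupled system. It is *disease-free* if $I=0$ and *endemic* otherwise. It is *globally asymptotically stable* (GAS) if it is Lyapunov stable and attracts every solution with $I(0)\neq0$.

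**Definition 2.** The pair $(\Delta,\sigma)$ is *regular* if $\partial_yg<1$ at every $(y,p)\in[0,1]^2$ with $g(y,p)=y$.

Every game is regular when $\sigma\max\partial_y\Delta<4$. Games with free riding, meaning $\delta_{TR1}\ge\delta_{PS1}$ and $\delta_{TR0}\ge\delta_{PS0}$, have $\partial_y\Delta\le 0$ and are regular for all $\sigma$.

For a regular pair, $g(y,p)=y$ has exactly one solution $y=h(p)\in(0,1)$. The *response curve* $h$ is analytic on $[0,1]$, and $h'=\partial_pg/(1-\partial_yg)$. Since the root is simple, we can write
$$g(y,p)-y=\ell(y,p)\,(h(p)-y),\qquad \mu:=\min_{[0,1]^2}\ell>0, \tag{4}$$
with $\ell$ continuous. Define
$$d:=-\partial_p\Delta(\tfrac12,p)=\tfrac12(\delta_{TR1}+\delta_{PS1}-\delta_{TR0}-\delta_{PS0}).$$
Thus $d>0$ means that infection makes distancing more attractive in an evenly split population. As $\sigma\to0$, uniformly in $p$,
$$h=\tfrac12+O(\sigma),\qquad h'=-\tfrac14\sigma d+O(\sigma^2),\qquad \mu=1+O(\sigma). \tag{5}$$

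### B. The Endemic State under Fixed Behavior

For later use, we let the defecting fraction depend on the group:
$$\dot I_i=y_iS_i(BI)_i-\gamma I_i. \tag{6}$$

**Proposition 1** (Lajmanovich and Yorke [5])**.** *Fix $y\in(0,\infty)^n$. If $\rho(\operatorname{diag}(y)B)\le\gamma$, then $0$ is the only equilibrium of (6) in $[0,1]^n$, and it attracts all solutions. Otherwise there is exactly one nonzero equilibrium. It lies in $(0,1)^n$ and attracts all nonzero solutions.*

Let $E(y)$ be the attracting equilibrium. A scalar $y$ stands for the constant vector, and $\bar E(y):=\sum_im_iE_i(y)$. For $I\in(0,1)^n$, define the odds $o_i$ and the row-stochastic matrix $P$ by
$$o_i=\frac{I_i}{S_i},\qquad P_{ij}=\frac{\beta_{ij}I_j}{(BI)_i}.$$
Vector inequalities and limits are componentwise.

**Lemma 1.** *The map $E$ is nondecreasing and continuous, and it is $C^1$ where it is nonzero. There, along a $C^1$ path $y(r)$ with $I=E(y(r))$, the logarithmic derivatives $\xi_i=I_i'/I_i$ and $\eta_i=y_i'/y_i$ satisfy*
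$$(1+o_i)\xi_i-(P\xi)_i=\eta_i. \tag{7}$$
*If (6) is driven by a bounded input with $\liminf y(t)=y^->0$ and $\limsup y(t)=y^+$, and $I(0)\ne0$, then*
$$E(y^-)\le\liminf I(t)\le\limsup I(t)\le E(y^+). \tag{8}$$

*Proof.* See the Appendix. ∎

Conversely, any scalar $y>0$, any $I\in(0,1)^n$ and any irreducible stochastic $P$ arise from an equilibrium $I=E(y)$. It suffices to take
$$\beta_{ij}=\frac{\gamma\,o_iP_{ij}}{y\,I_j}. \tag{9}$$

### C. Sensitivity on Reciprocal Networks

**Theorem 1.** *Let the network be reciprocal.*

*(a) Along any $C^1$ path $y(r)\in(0,\infty)^n$ with $I=E(y(r))\ne0$,*
$$\sum_i\frac{m_iS_i}{y_i}\left|\frac{S_i'}{S_i}\right|^3\le\sum_i\frac{m_iS_i}{y_i}\left|\frac{y_i'}{y_i}\right|^3. \tag{10}$$

*(b) For scalar $y>0$, the function $y\,(1-\bar E(y))$ is nondecreasing.*

*Proof.* Write (7) as
$$o_i\xi_i-\eta_i=\sum_jP_{ij}(\xi_j-\xi_i),$$
and set $c_i=m_iI_io_i/y_i$. At equilibrium $o_i/y_i=(BI)_i/\gamma$. Hence $c_iP_{ij}=m_i\beta_{ij}I_iI_j/\gamma$, which is symmetric in $i$ and $j$. Multiplying by $c_i\xi_i|\xi_i|$ and summing gives
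$$\sum_ic_io_i|\xi_i|^3-\sum_ic_i\eta_i\xi_i|\xi_i|=-\frac12\sum_{i,j}c_iP_{ij}(\xi_i-\xi_j)\big(\xi_i|\xi_i|-\xi_j|\xi_j|\big)\le0 .$$
Put $\zeta_i=o_i\xi_i=-S_i'/S_i$ and $\nu_i=c_i/o_i^2=m_iS_i/y_i$. By the last display and Hölder's inequality,
$$\sum_i\nu_i|\zeta_i|^3\le\sum_i\nu_i|\eta_i|\zeta_i^2\le\Big(\sum_i\nu_i|\eta_i|^3\Big)^{1/3}\Big(\sum_i\nu_i|\zeta_i|^3\Big)^{2/3}.$$
This proves (a).

For (b), take $y_i=e^r$. Then (10) reads $\sum_im_iS_i|\zeta_i|^3\le\sum_im_iS_i$. Jensen's inequality gives $\sum_im_iS_i\zeta_i\le\sum_im_iS_i$, which is
$$y\bar E'(y)\le1-\bar E(y)\qquad\text{for } y\mathcal R_0>1 .$$
Since $\bar E$ is continuous and vanishes for $y\mathcal R_0\le1$, the claim follows. ∎

A well-mixed endemic population has $y(1-\bar E(y))=1/\mathcal R_0$, so both parts are sharp. Thus, at a given positive prevalence, no reciprocal network responds to uniform distancing more strongly than a well-mixed population does.

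### D. Two Stability Tests

The first test applies to (6) coupled with
$$\dot y_i=\kappa_i\big[F_i(y,I(t-\tau))-y_i\big],\qquad i=1,\dots,k, \tag{11}$$
where each $F_i$ is smooth with values in $(0,1)$. Either $k=n$, or $k=1$ and one variable $y$ acts on all groups.

Call a box $[y^-,y^+]\subset(0,1]^k$ *self-sustaining* if, for each $i$, there are points $(a,J)$ and $(\tilde a,\tilde J)$ in $[y^-,y^+]\times[E(y^-),E(y^+)]$ such that
$$a_i=y_i^+\le F_i(a,J),\qquad \tilde a_i=y_i^-\ge F_i(\tilde a,\tilde J).$$

**Lemma 2.** *If every self-sustaining box is a single point, then $y=F(y,E(y))$ has a unique solution $y^*$, and the SLE $(y^*,E(y^*))$ is GAS.*

*Proof.* See the Appendix. ∎

For the system (1), (3) with a regular pair, (4) shows that a self-sustaining interval satisfies
$$y^+\le h(p),\quad y^-\ge h(\tilde p)\qquad\text{for some } p,\tilde p\in[\bar E(y^-),\bar E(y^+)]. \tag{12}$$
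The SLE given by Lemma 2 is then disease-free exactly when $E(h(0))=0$, that is, when $h(0)\mathcal R_0\le1$.

The second test detects instability. For a regular pair, linearize (1), (3) at an endemic SLE in the variables $\xi_i=\delta I_i/I_i$ and $\eta=\delta y/y$:
$$\dot\xi_i=\gamma\big[\eta-(1+o_i)\xi_i+(P\xi)_i\big],\qquad \dot\eta=\kappa(1-\partial_yg)\Big[\frac{h'}{h}\sum_im_iI_i\xi_i(t-\tau)-\eta\Big].$$
Define $\xi(z)$ and the transfer function $G$ by
$$(z+1+o_i)\xi_i(z)-(P\xi(z))_i=1,\qquad G(z)=\sum_im_iI_i\xi_i(z). \tag{13}$$
By diagonal dominance, these are analytic for $\operatorname{Re}z>-\min_io_i$, and $G(0)>0$. The linearization has a solution proportional to $e^{\gamma zt}$ whenever
$$1+\theta z=\frac{h'(p)}{h(p)}\,G(z)\,e^{-\gamma\tau z},\qquad\theta:=\frac{\gamma}{\kappa(1-\partial_yg)}. \tag{14}$$
A root with $\operatorname{Re}z>0$ makes the SLE unstable, by the principle of linearized instability [18].

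**Lemma 3.** *(a) Let $Q$ be analytic near $\mathrm i\omega$, where $\omega>0$ and $0<|Q(\mathrm i\omega)|<1$. Then, for some $T>0$, the equation $e^{-Tz}=Q(z)$ has a root with $\operatorname{Re}z>0$.*

*(b) An endemic SLE with $|h'(p)|G(0)>h(p)$ is unstable for some delay. If also $h'(p)>0$, it is unstable for $\tau=0$.*

*Proof.* See the Appendix. ∎

**Example 1.** Take two groups and $0<\varepsilon<1$. Use (9) with
$$I_1=\frac{\varepsilon}{1+\varepsilon},\quad I_2=\frac12,\quad P_{11}=1-\varepsilon,\quad P_{12}=\varepsilon,\quad P_{21}=1 .$$
Group 1 is a nearly critical reservoir that infects group 2. At $z=0$, (13) reads $2\varepsilon\xi_1=1+\varepsilon\xi_2$ and $2\xi_2=1+\xi_1$. Hence
$$I_2\,\xi_2(0)=\frac{1+2\varepsilon}{6\varepsilon}>\frac1{6\varepsilon}. \tag{15}$$
With the shares held fixed, $G(0)\to\infty$ as $\varepsilon\to0$. So Theorem 1 has no analogue on directed networks.

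## IV. Global Stability of SLE and Impact of Rationality

### A. GAS on Directed Networks

Example 1 shows that no bound on the static gain covers all directed networks. Global stability nevertheless holds uniformly.

**Theorem 2.** *Let $\tau=0$, and let $(\Delta,\sigma)$ be regular with $h'\le0$. Suppose that*
$$4\gamma\,h(0)^2\,p\,|h'(p)|<\kappa\mu\,h(p)^3\qquad\text{for all } p\in[0,1]. \tag{16}$$
*Then (1), (3) has a GAS SLE on every network. It is disease-free if $h(0)\mathcal R_0\le1$ and endemic otherwise.*

*In particular, for every game with $d>0$ there is $\sigma_0>0$, depending only on the game and on $\kappa/\gamma$, such that this conclusion holds for all $\sigma<\sigma_0$.*

*Proof.* The last statement follows from the first by (5).

Suppose $h(0)\mathcal R_0\le1$. In (12) we have $y^+\le h(0)$, so $\bar E(y^+)=0$ and $p=\tilde p=0$. Therefore $y^-=y^+=h(0)$, and Lemma 2 applies. From now on, let $h(0)\mathcal R_0>1$.

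*Step 1: an absorbing region.* Choose $\hat y\in(h(0),1)$ so that (16) still holds with $\hat y$ in place of $h(0)$. Let
$$\Omega=\{(y,I):0<y<\hat y,\ I\in(0,1)^n\}.$$
By (4), $\Omega$ is positively invariant, and every solution with $I(0)\ne0$ enters it.

*Step 2: consensus variables.* On $\Omega$, define
$$w_i=\frac{S_i(BI)_i}{\gamma I_i},\qquad v=\frac1y,\qquad b=\frac2{h(p)}-\frac1y .$$
Then (1) becomes $\dot I_i/I_i=\gamma y(w_i-v)$. Logarithmic differentiation gives
$$\frac{\dot w_i}{w_i}=-(1+o_i)\frac{\dot I_i}{I_i}+\sum_jP_{ij}\frac{\dot I_j}{I_j},$$
and therefore
$$\dot w_i=\gamma yw_i\Big[o_i(v-w_i)+\sum_jP_{ij}(w_j-w_i)\Big]. \tag{17}$$
By (4), $\dot v=\kappa\ell\,(y-h)/y^2$. Since $b-v=2(y-h)/(hy)$, this is
$$\dot v=A\,(b-v),\qquad A:=\frac{\kappa\ell h}{2y}. \tag{18}$$
Let $\bar w=\sum_im_iI_iw_i/p$, a convex combination of the $w_i$. Then $\dot p=\gamma yp(\bar w-v)$. As $h'\le0$,
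$$\frac{d}{dt}\frac2{h(p)}=C\,(\bar w-v),\qquad C:=\frac{2\gamma yp|h'|}{h^2}.$$
Subtracting (18) yields
$$\dot b=C\,(\bar w-b)+(A-C)(v-b). \tag{19}$$
The choice of $\hat y$ ensures that $A>C\ge0$ on $\Omega$.

In (17)–(19), each of the $n+2$ variables is pulled toward the others with continuous nonnegative weights. Hence their maximum $M^+$ is nonincreasing and their minimum $M^-$ is nondecreasing. Also, every variable other than $v$ puts strictly positive weight on $v$.

The function $V=M^+-M^-$ is continuous on $\Omega$. It vanishes exactly when $w_i=v$ for all $i$ and $y=h(p)$, that is, at an endemic SLE. There is at most one such point, because the right side of $y=h(\bar E(y))$ is nonincreasing in $y$.

*Step 3: convergence.* Take a solution with $I(0)\neq0$. If $I(t)\to0$, then $y(t)\to h(0)$, and (8) gives $\liminf I\ge E(h(0))\ne0$, a contradiction. So the $\omega$-limit set contains a point with $I\neq0$. By invariance, it contains a forward orbit in $\Omega$. Along this orbit $M^+$ and $M^-$ are constant, since they converge along the original solution.

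Suppose $M^-<M^+$ on this orbit. Initially $v$ differs from at least one of them. We treat $v(0)<M^+$, the other case being symmetric. Each variable $u\in\{w_1,\dots,w_n,v,b\}$ satisfies
$$\frac d{dt}(M^+-u)\ge-a_u(t)(M^+-u)+c_u(t)(M^+-v).$$
Here $a_u$ is the sum of the weights in its equation, $c_v=0$, and $c_u>0$ for $u\ne v$. Taking $u=v$ shows that $v<M^+$ at all times. It follows that every variable is strictly below $M^+$ for $t>0$, which is impossible.

So $V=0$ on the orbit. Thus the endemic SLE exists and belongs to the $\omega$-limit set. It is Lyapunov stable, because $V$ is continuous, nonincreasing and positive elsewhere in $\Omega$. A solution that accumulates at a stable equilibrium converges to it. ∎

The quantity $w_i$ is the current reproduction number of group $i$ in the absence of distancing, and $v$ is the factor by which distancing divides transmission. The proof shows that the epidemic averages these numbers. Condition (16) prevents behavior from overshooting their range. For any regular pair with $h'\le 0$, it holds once learning is fast enough. For an instantaneous response, no such condition is needed.

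**Corollary 2.1.** *Let $h$ be any nonincreasing $C^1$ function on $[0,1]$ that is positive on $[0,1)$. Then (1) with $y=h(p)$ has a GAS equilibrium on every network.*

*Proof.* If $h(0)\mathcal R_0\le1$, comparison with $y\equiv h(0)$ gives $I\to0$. Stability holds because $\phi^\top I$ is nonincreasing for the left Perron vector $\phi$ of $B$. Otherwise, repeat Steps 2 and 3 on $(0,1)^n$ without $b$, using $\dot v=\frac C2(\bar w-v)$. ∎

This includes the continuous-time form of the broadcast rule $h(p)=1-p$ of [7]. For logit learning, local stability also holds beyond (16).

**Proposition 2.** *Let $\tau=0$, and let $(\Delta,\sigma)$ be regular with $h'\le0$. On every network, an endemic SLE with $\theta\le1$ is locally asymptotically stable. For games with free riding, $\theta\le1$ holds at every rationality when $\kappa\ge\gamma$.*

*Proof.* See the Appendix. ∎

### B. GAS on Reciprocal Networks

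On reciprocal networks we can allow delays and either sign of $h'$, and the answer is exact.

**Theorem 3.** *Let $(\Delta,\sigma)$ be regular, and fix $\gamma,\kappa>0$. The following are equivalent.*

*(i) $(1-p)|h'(p)|\le h(p)$ for all $p\in[0,1]$. Equivalently, along the curve $y=h(p)$,*
$$\sigma(1-y)\big[y\,\partial_y\Delta+(1-p)|\partial_p\Delta|\big]\le1. \tag{20}$$

*(ii) In the well-mixed model, every endemic SLE is Lyapunov stable, for every transmission rate and every delay.*

*(iii) On every reciprocal network and for every delay, (1), (3) has a GAS SLE.*

*When these hold, the GAS SLE is disease-free if and only if $h(0)\mathcal R_0\le1$.*

*Proof.* The two forms of (i) agree because
$$\frac{h'}h=\frac{\sigma(1-y)\partial_p\Delta}{1-\sigma y(1-y)\partial_y\Delta},$$
and the denominator is positive.

(i)⇒(iii). The analytic function $h^2-(1-p)^2h'^2$ is positive at $p=1$. So the inequality in (i) is strict except at finitely many points. Integrating it gives
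$$\left|\ln\frac{h(p)}{h(\tilde p)}\right|<\left|\ln\frac{1-p}{1-\tilde p}\right|\qquad\text{for distinct } p,\tilde p\in[0,1).$$
Suppose a self-sustaining interval has $y^-<y^+$. Then $p\ne\tilde p$ in (12), and
$$\ln\frac{y^+}{y^-}\le\ln\frac{h(p)}{h(\tilde p)}<\ln\frac{1-\bar E(y^-)}{1-\bar E(y^+)}\le\ln\frac{y^+}{y^-}.$$
The last step is Theorem 1(b). This is a contradiction, so Lemma 2 gives (iii). The final claim was noted after (12).

(iii)⇒(ii). A single group is a reciprocal network. An endemic SLE is a solution with $I(0)\ne0$, so it must be the GAS one.

(ii)⇒(i). If (i) fails, it fails at some $p\in(0,1)$. With $\beta=\gamma/(h(p)(1-p))$, the point $(h(p),p)$ is an endemic SLE of the well-mixed model. By (13), $G(0)=1-p$. Lemma 3(b) makes this SLE unstable for some delay. ∎

Every game satisfies (20) at low rationality, and some satisfy it at every rationality.

**Example 2.** The first game simulated in [4] has $\delta_{TR1}=0.3$, $\delta_{PS1}=0.2$, $\delta_{TR0}=0.1$ and $\delta_{PS0}=-0.2$. It has free riding, so it is always regular. With $x=1-y$, we have $\Delta=0.2+0.1x-0.4p+0.2xp$. The bracket in (20) equals
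$$0.3-0.1x-0.6p+0.4xp\le\tfrac32\Delta .$$
On the response curve, $\sigma\Delta=\ln(y/x)$. So the left side of (20) is at most $\frac32x\ln(1/x)\le\frac3{2e}<1$. This game therefore has a GAS SLE for every rationality, every delay and every reciprocal network.

### C. GAS under Local Information

We now give each group its own strategy $y_i$. Cooperation protects the group that adopts it, so the infection follows (6). Group $i$ observes averages of behavior and infection, weighted by the $i$th row of a row-stochastic matrix $W$:
$$\dot y_i=\kappa_i\Big[L\Big(\sigma\Delta_i\big((Wy)_i,\,(WI(t-\tau))_i\big)\Big)-y_i\Big]. \tag{21}$$
Each $\Delta_i$ has the form (2), with its four constants in $[-1,1]$. This normalization fixes the scale of $\sigma$, and differences in rationality between groups can be absorbed into the $\Delta_i$.

The matrix $W$ need not be symmetric or related to $B$. For $\Lambda\ge1$, we say that *attention is $\Lambda$-balanced* if
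$$\sum_im_iW_{ij}\le\Lambda m_j\qquad\text{for all } j .$$
Observing one's own group, the whole population, or a common mixture of the two gives $\Lambda=1$.

**Theorem 4.** *Consider (6), (21) on reciprocal networks with $\Lambda$-balanced attention.*

*(a) If $\sigma\le\frac12\Lambda^{-1/3}$, there is a GAS SLE for every such network, all payoffs, all revision rates and every delay.*

*(b) If $\Lambda\ge8$ and $\sigma\ge6\Lambda^{-1/3}$, there is such a system with two groups that has an unstable endemic SLE for some delay.*

*Proof.* (a) Let $\|f\|=(\sum_im_i|f_i|^3)^{1/3}$. Jensen's inequality gives $\|Wf\|\le\Lambda^{1/3}\|f\|$.

Let $[y^-,y^+]$ be self-sustaining. Since $|\sigma\Delta_i|\le\frac12$, all coordinates of $y^\pm$ lie in $[L(-\frac12),L(\frac12)]$. The endpoints of this interval have ratio $e^{1/2}$. Put $D_i=L^{-1}(y_i^+)-L^{-1}(y_i^-)$. From $L'\le\frac14$ and $(\ln L)'=1-L$, we get
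$$y_i^+-y_i^-\le\tfrac14D_i,\qquad\eta_i:=\ln(y_i^+/y_i^-)\le L(\tfrac12)D_i .$$

Consider the path $y_i(r)=y_i^-e^{r\eta_i}$ for $r\in[0,1]$. The function $I(r)=E(y(r))$ is continuous. It vanishes on an initial interval, possibly empty, and is $C^1$ afterwards. There, (10) and $S_i\le1$ give
$$\sum_i\frac{m_i}{y_i}|I_i'|^3\le\sum_i\frac{m_i}{y_i}|\eta_i|^3 ,$$
so $\|I'\|\le e^{1/6}\|\eta\|$. Integrating,
$$\|E(y^+)-E(y^-)\|\le e^{1/6}L(\tfrac12)\|D\|.$$

Both partial derivatives of $\Delta_i$ are at most $2$ in absolute value. The definition of a self-sustaining box therefore gives
$$0\le D\le2\sigma W\big[(y^+-y^-)+(E(y^+)-E(y^-))\big].$$
Consequently,
$$\|D\|\le2\sigma\Lambda^{1/3}\big[\tfrac14+e^{1/6}L(\tfrac12)\big]\|D\|\le0.99\,\|D\|,$$
where we used $e^{1/6}<1.182$ and $L(\frac12)<0.623$. So $D=0$, and Lemma 2 applies.

(b) Take Example 1 with $y=\frac12$ and $\varepsilon=\Lambda^{-1/3}\le\frac12$. By (9), $\beta_{12}/\beta_{21}=2\varepsilon^3/(1+\varepsilon)$. The network is therefore reciprocal for the shares $m_1=1-m_2$ and
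$$m_2=\frac{2\varepsilon^3}{1+\varepsilon+2\varepsilon^3}\ge\varepsilon^3=\frac1\Lambda .$$
Let both groups observe only group 2. Attention is then $\Lambda$-balanced. Take $\kappa_1=\kappa_2$ and $\Delta_1=\Delta_2=1-2p$.

The set $y_1=y_2$ is invariant, and on it the system is (1), (3) with $I_2$ in place of $p$. Since $h(\frac12)=\frac12$, the chosen state is an endemic SLE. There $|h'|/h=\sigma$, and (14) holds with $G(z)=I_2\xi_2(z)$. By (15), $\sigma G(0)>\sigma/(6\varepsilon)\ge1$. The proof of Lemma 3(b) applies unchanged and gives instability for some delay. ∎

The size of the network plays no role in this threshold. What lowers it is the attention that a small group can receive.

## V. Limits of Stabilization and Comparison with Imitation

We first show that reciprocity cannot be dropped from Theorem 3. The same example shows that Theorem 2 fails for arbitrary delays and for increasing response curves.

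**Proposition 3.** *Let $(\Delta,\sigma)$ be regular with $h$ nonconstant, however small $\sigma$ may be. Then some two-group network has an endemic SLE that is unstable for some delay. If $h$ is increasing, no delay is needed.*

*Proof.* Since $h$ is analytic, we can fix $m_2\in(0,1)$ with $h'(m_2/2)\ne0$. Use Example 1 with $y=h(p)$, where $p=m_1I_1+m_2/2$. As $\varepsilon\to0$, we have $p\to m_2/2$ and $G(0)\to\infty$. Now apply Lemma 3(b). ∎

Next we show that the dependence of Theorem 2 on $\kappa/\gamma$ has the right order for slow learning. We also compare with the replicator dynamics
$$\dot y=\kappa\,y(1-y)\Delta(y,p). \tag{22}$$

**Proposition 4.** *Fix a game with $d>0$ and a constant $c>0$. Let $\tau=0$ and $\sigma=c\kappa/(d\gamma)$. The following hold for all sufficiently small $\kappa/\gamma$.*

*(a) If $c<\frac12$, logit learning has a GAS SLE on every network.*

*(b) If $c>4$, logit learning has an unstable endemic SLE on some directed cycle.*

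*(c) Let $(y,p)\in(0,1)^2$ be a given point with $\Delta(y,p)=0$. Then, on some directed cycle, (1), (22) has an unstable equilibrium with defecting fraction $y$ and prevalence $p$.*

*Proof.* Write $\vartheta=\gamma/\kappa$, and let $\vartheta\to\infty$. By (5), condition (16) tends uniformly to $pc/4<1/8$. This proves (a).

For (b) and (c), fix $p\in(0,1)$. Take groups $0,1,\dots,k+1$ on a directed cycle, with group $i$ infected only by group $i-1$ modulo $k+2$. Set
$$I_0=1-\varepsilon,\qquad I_1=\dots=I_k=\varepsilon,\qquad m_0=\dots=m_k=\varepsilon .$$
For small $\varepsilon$, choose $I_{k+1}$ so that the prevalence is $p$. Formula (9) makes this state an equilibrium of (1) for any prescribed $y$.

Equation (13) becomes $(1+S_iz)\xi_i=S_i(1+\xi_{i-1})$. As $\varepsilon\to0$, this tends to an invertible triangular system with $\xi_0=0$. Hence, locally uniformly on $\operatorname{Re}z>0$,
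$$G(z)\to G_k(z):=\frac{p(1-p)}{1+(1-p)z}\left(1+\frac{1-(1+z)^{-k}}z\right).$$
For $T>0$ and $k=\lfloor TN\rfloor$, we have, locally uniformly on $\operatorname{Re}\zeta>0$,
$$\frac1NG_k\Big(\frac\zeta N\Big)\to p(1-p)\,\frac{1-e^{-T\zeta}}\zeta\qquad\text{as } N\to\infty. \tag{23}$$

For (b), take $p=\frac12$, $y=h(\frac12)$, $N=\vartheta$ and $z=\zeta/N$. Then $\theta/\vartheta\to1$, and (5) gives $\vartheta h'/h\to-c/2$. By (23), equation (14) with $G_k$ in place of $G$ has a limit equivalent to
$$e^{-T\zeta}=Q(\zeta):=1+\frac{\zeta(1+\zeta)}K,\qquad K=\frac c8>\frac12 .$$
Here
$$|Q(\mathrm i\omega)|^2=1-\frac{(2K-1)\omega^2-\omega^4}{K^2},$$
which lies in $(0,1)$ for small $\omega>0$. By Lemma 3(a), some $T$ gives a root with positive real part. By Hurwitz's theorem, such a root persists for all large $\vartheta$, and then for all small $\varepsilon$.

For (c), note that $\partial_p\Delta=-\Delta(y,0)/p<0$. The characteristic equation of (1), (22) is
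$$\vartheta z-y(1-y)\partial_y\Delta=(1-y)\,\partial_p\Delta\;G(z).$$
Take $N=\sqrt\vartheta$ and $z=\zeta/N$, and divide by $N$. By (23), the limit equation is equivalent to
$$e^{-T\zeta}=1+\frac{\zeta^2}K,\qquad K=(1-y)\,p(1-p)\,|\partial_p\Delta|>0 .$$
At $\zeta=\mathrm i\omega$ with small $\omega>0$, the right side lies in $(0,1)$. We conclude as in (b). ∎

Thus, for slow learners in any game with $d>0$ and an interior indifference point, imitation has an unstable endemic equilibrium on some network. Logit learning with low rationality converges on all networks.

## VI. Conclusions and Future Work

The stabilizing effect of bounded rationality found in [4] holds globally and uniformly over networks in two settings. On directed networks, it holds when distancing increases with a public, undelayed prevalence. On reciprocal networks, it also survives delays and balanced local information. With public information and a regular game, the well-mixed model gives the exact criterion for stability on all reciprocal networks under all delays.

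Our results concern the mean-field model with a common recovery rate. The optimal constants in Proposition 4 and Theorem 4 remain open, within factors of 8 and 12 respectively. We also do not know the exact criterion on reciprocal networks when there is no delay. Models with immunity will need other methods, since their infection dynamics are not monotone even under fixed behavior.

## Appendix

**Proof of Lemma 1.** On $[0,1]^n$, the right side of (6) is nondecreasing in $y_i$ and in $I_j$ for $j\ne i$. By Kamke's comparison theorem [19], solutions are nondecreasing in the input and in the initial state. With Proposition 1, this shows that $E$ is nondecreasing.

A positive equilibrium solves
$$\ln o_i-\ln(BI)_i=\ln(y_i/\gamma).$$
The Jacobian of the left side with respect to $\ln I$ is $\operatorname{diag}(1+o_i)-P$, which is strictly diagonally dominant. The implicit function theorem and uniqueness show that $E$ is $C^1$ where it is nonzero, and they give (7).

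If $E(y)=0$ and $y^l\to y$, then every limit point of $E(y^l)$ is an equilibrium for $y$, and hence is $0$. So $E$ is continuous everywhere.

Finally, for small $\varepsilon>0$, the input eventually lies between $y^--\varepsilon\mathbf 1$ and $y^++\varepsilon\mathbf 1$. Compare with these constant inputs and let $\varepsilon\to0$ to obtain (8). ∎

**Proof of Lemma 2.** Let $c>0$ be the minimum of the $F_i$ on the unit cube. Brouwer's theorem on $[c,1]^k$ gives a solution $y^*$ of $y=F(y,E(y))$. The smallest box containing two solutions is self-sustaining, so $y^*$ is unique. Write $\mathbf z^*=(y^*,E(y^*))$.

*Attraction.* Take a solution with $I(0)\ne0$. Let $y^-=\liminf y(t)\ge c\mathbf 1$ and $y^+=\limsup y(t)$, so that (8) holds. For each $i$, there are times $t_l\to\infty$ with $y_i(t_l)\to y_i^+$ and $\dot y_i(t_l)\to0$. Any limit point $(a,J)$ of $(y(t_l),I(t_l-\tau))$ lies in $[y^-,y^+]\times[E(y^-),E(y^+)]$ and satisfies $a_i=y_i^+=F_i(a,J)$. The same argument applies to $y_i^-$. So the box is self-sustaining, and it must equal $\{y^*\}$. By (8), the solution converges to $\mathbf z^*$.

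*Stability.* Suppose $\mathbf z^*$ is unstable, and fix a sufficiently small $\varepsilon>0$. There are solutions whose initial histories tend to $\mathbf z^*$ and which first reach distance $\varepsilon$ from it at times $t_l$. Continuous dependence gives $t_l\to\infty$. Shift time by $t_l$ and apply the Arzelà–Ascoli theorem. This yields a solution on $(-\infty,0]$ that stays within $\varepsilon$ of $\mathbf z^*$ and is at distance $\varepsilon$ at time $0$.

Let $[y^-,y^+]$ be the smallest box containing $y^*$ and all $y(t)$ with $t\le0$. Compare $I$ with the solution for the constant input $y^+$ that starts from $\mathbf 1$ at time $-T$. Letting $T\to\infty$ gives $I(t)\le E(y^+)$.

We also have $I(t)\ge E(y^-)$. If $E(y^*)=0$, this holds because $E(y^-)=0$. Otherwise $I(t)\ge E(y^*)/2$ for small $\varepsilon$, and we compare with the solution for the input $y^-$ that starts from $E(y^*)/2$ at time $-T$.

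We claim that the box is self-sustaining. If $y_i^+=y_i^*$, use the point $\mathbf z^*$. Otherwise $y_i^+=\sup_{t\le0}y_i(t)$, and there are times $s_l\le0$ with $y_i(s_l)\to y_i^+$ and $\liminf\dot y_i(s_l)\ge0$. Indeed, if there were none, $\dot y_i$ would be below a negative constant whenever $y_i$ is near $y_i^+$. Going backward in time, $y_i$ would then exceed its supremum. A limit point of $(y(s_l),I(s_l-\tau))$ is the required point $(a,J)$. The lower faces are treated in the same way.

Hence the box is $\{y^*\}$, and the solution is constantly $\mathbf z^*$. This contradicts its value at time $0$. ∎

**Proof of Lemma 3.** (a) Choose $u_0$ with $e^{-u_0}=Q(\mathrm i\omega)$, so that $\operatorname{Re}u_0>0$. For a positive integer $l$, put $T=2\pi l/\omega$ and $z=\mathrm i\omega+u/T$. The equation becomes
$$e^{-u}-Q(\mathrm i\omega+u/T)=0 .$$
As $l\to\infty$, the left side converges uniformly near $u_0$ to $e^{-u}-Q(\mathrm i\omega)$. By Hurwitz's theorem, for large $l$ it has a zero with $\operatorname{Re}u>0$.

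(b) Apply (a) to $Q(z)=(1+\theta z)h(p)/(h'(p)G(z))$ at a small $\omega>0$. This is possible because $0<|Q(0)|<1$. Then take $\tau=T/\gamma$.

If $h'(p)>0$ and $\tau=0$, the right side of (14) exceeds the left side at $z=0$ and tends to $0$ as $z\to+\infty$. So there is a positive real root. ∎

**Proof of Proposition 2.** Put $a=|h'|/h$. Up to a constant factor, the characteristic polynomial is
$$\det\big(\operatorname{diag}(z+1+o_i)-P\big)\,\big(1+\theta z+aG(z)\big).$$
The determinant has no zero with $\operatorname{Re}z\ge0$, and for $a=0$ all roots lie in the open left half-plane. By continuity of the roots in $a$, it suffices to exclude imaginary roots for every $a>0$. The point $z=0$ is excluded because $G(0)>0$.

Let $z=\mathrm i\omega$ with $\omega>0$, and put $\alpha=\arctan\omega$ and $\psi_i=1-z\xi_i(z)$. By (13),
$$(z+1+o_i)\psi_i=o_i+(P\psi)_i .$$
Considering a coordinate of largest modulus shows that $|\psi_i|\le1$ for all $i$. Equation (13) also gives
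$$\xi_i(z)=\frac{1+z-(P\psi)_i}{z\,(z+1+o_i)} .$$
The numerator lies in the closed disc of radius $1$ about $1+\mathrm i\omega$, so its argument is in $[2\alpha-\frac\pi2,\frac\pi2]$. The argument of the denominator is in $(\frac\pi2,\frac\pi2+\alpha)$. Thus each $\xi_i(z)$ lies in the convex sector $\alpha-\pi<\arg<0$, and so does $G(z)$.

A root would require $G(z)=-(1+\theta z)/a$, whose argument is $\arctan(\theta\omega)-\pi$. For $\theta\le1$ this is at most $\alpha-\pi$, a contradiction.

Finally, free riding gives $\partial_yg\le0$, so that $\theta\le\gamma/\kappa$. ∎
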